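# Mesh independence of the max-min iterative method and its global error bound for bilateral obstacle problems with perturbed loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Wu recently gave a max-min iterative method and a global error bound for the extended horizontal linear complementarity problem. On a bilateral obstacle problem their iteration count does not change with the mesh. Yet on a grid with $n=N^\nu$ nodes, the worst-case count and the error constant both grow like $N^2$. We ask which behavior is typical. Let the obstacles be at most $\beta$ apart, let an arbitrary load be perturbed by Gaussian noise of size $\sigma\le\beta$, and put $\kappa=\beta/\sigma$. For $\nu\le3$ we answer the question by:

- proving that $O(\kappa^{4/(4-\nu)}\log^{1+2/\nu}(1/\epsilon))$ steps bring the expected error at every node below $\epsilon\beta$, on every mesh;
- proving that, with high probability, the number of steps per digit in the maximum norm and the best global error constant are both $O(\kappa^{4/(4-\nu)}\log^{2/\nu}n)$;
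- showing that the discrete Laplacian attains all of these orders.

For the Laplacian in higher dimensions, the power of $\kappa$ becomes $e^{\Theta(\kappa)}$ when $\nu=4$ and $e^{\Theta(\kappa^2)}$ when $\nu\ge5$.

## 1 Introduction

Given $H_0,\dots,H_m\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and positive vectors $d_1,\dots,d_{m-1}$, the extended horizontal linear complementarity problem (EHLCP) asks for nonnegative vectors $w,x_1,\dots,x_m$ with
$$H_0w=q+\sum_{i=1}^mH_ix_i,\qquad w^Tx_1=0,\qquad x_i\le d_i,\quad (d_i-x_i)^Tx_{i+1}=0\quad(i<m),$$
see [2]. The case $m=1$ contains the linear complementarity problem (LCP). The case $m=2$, $H_0=H_2=I$, $d_1=b$ is
$$w=q+H_1x_1+x_2,\qquad w,x_2\ge0,\qquad 0\le x_1\le b,\qquad w^Tx_1=(b-x_1)^Tx_2=0.\tag{1.1}$$
When $H_1$ is a discrete diffusion operator, (1.1) is the bilateral obstacle problem with load $q$.

Let $\Pi(y)=\max\{0,\min\{y,b\}\}$. Li and Wu [1] substitute $w=\max\{0,-y\}$, $x_1=\Pi(y)$ and $x_2=\max\{0,y-b\}$. This turns (1.1) into the equation
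$$r(y):=q+y-(I-H_1)\Pi(y)=0,$$
whose solution we denote by $y^*$. Their max-min method [1, Method 3.2] is
$$y^{k+1}=(I-H_1)\Pi(y^k)-q,\tag{1.2}$$
where we have absorbed their parameter $\Omega=\omega I$ by dividing $H_1$ and $q$ by $\omega$. An earlier projection method for (1.1) is due to Ahn [3]. The error bound of [1, Theorem 4.1] is an estimate, uniform in $q$, of
$$\alpha(q)=\sup_{y\ne y^*}\frac{\|y-y^*\|_\infty}{\|r(y)\|_\infty}.$$
The classical bounds for the LCP [4, 5] are also uniform in $q$.

For the Laplacian on a cube with $n=N^\nu$ nodes, every such uniform constant is at least $\|H_1^{-1}\|_\infty\ge cN^2$. Likewise, (1.2) needs order $N^2$ steps per digit in the worst case. However, in [1, Example 5.5] the method stops after five steps on every tested mesh, from $n=6400$ to $n=22500$. The load there is special, since it places every node on an obstacle. This leads to our question.

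> Is the mesh independence of the max-min method peculiar to that load, or does it hold for most loads near any given one?

We use the smoothed model of Spielman and Teng [7]. Throughout,
$$0<b_i\le\beta,\qquad q=\bar q+\sigma g,\qquad 0<\sigma\le\beta,\qquad \kappa=\beta/\sigma,$$
where $\bar q$ is arbitrary and $g$ is a standard Gaussian vector. The matrix is not perturbed.

Smoothed analyses exist for conjugate gradients with a perturbed matrix [8], for value iteration in deterministic games [9], and in continuous optimization [10]. For obstacle problems, the usual remedy for the factor $N^2$ is to change the algorithm to multigrid [6]. We know of no earlier result that removes this factor for a single-grid iteration or for the error constant under perturbed loads.

Our contributions are the following.

- **Mesh-independent convergence.** The expected error at each node has a bound that does not involve $n$. In the maximum norm, the time per digit depends on $n$ only through $\log^{2/\nu}n$ (Theorem 3.1). Arbitrary domains, obstacles and rough coefficients are allowed.
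- **Global error bound.** The constant $\alpha(q)$ obeys the same logarithmic bound (Theorem 4.1). For every load, it equals the halving time of (1.2) up to an absolute factor (Theorem 4.2).
- **Sharpness.** Matching lower bounds hold for the Laplacian (Theorem 5.1). In the plane, with $\bar q=0$ and on fine meshes, the mean error decays like $\exp(-\Theta(\sqrt k/\kappa))$, and $\alpha(q)=\Theta(\kappa^2\log n)$ with high probability.

Several ideas come from elsewhere. The length $\kappa^{2/(4-\nu)}$ and the critical dimension four are those of Larkin [11] and Imry and Ma [12]. Dario, Harel and Peled [15] proved the corresponding height estimates for surfaces without obstacles. Overcoming a boundary condition by a small shift of a random field is a method from disordered spin systems [13, 14, 16]. The exponents $\nu/(\nu+2)$ and $2/\nu$ are those of a random walk among independent traps [17, 18], and traps were used for pinned surfaces in [19].

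In our problem the traps are not given in advance. They are contact points of the unknown solution, so they depend on the whole load. The main step, Lemma 3.1, finds enough of them from local data, for every $\bar q$.

Section 2 relates the error to a random walk. Sections 3 and 4 treat the iteration and the error bound. Section 5 proves the lower bounds on a model example, and Section 6 concludes.

We now fix notation. The unknowns are indexed by a set $\mathcal G\subset\mathbb Z^\nu$ of $n$ nodes, and from now on subscripts denote nodes. For $i\in\mathbb Z^\nu$, $|i|$ is the maximum norm and $\mathcal B(i,R)=\{j:|j-i|\le R\}$. The boundary $\partial\mathcal B$ of a set consists of the nodes at distance one from it. We write $u^+=\max\{0,u\}$, and a scalar added to a vector is added to every entry.

**Definition 1.1.** Let $P=(p_{ij})$ be a stochastic matrix on $\mathbb Z^\nu$ with $p_{ij}=0$ for $|i-j|>1$. Let $X_t$ be its Markov chain, with law $\mathbf P_i$ and expectation $\mathbf E_i$ when $X_0=i$. We call $P$ *diffusive* with constant $A\ge1$ if, for all $i,j$ and all integers $t,R\ge1$,
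$$\mathbf P_i\Big(\max_{s\le t}|X_s-i|\ge R\Big)\le \frac{At}{R^2},\qquad \mathbf P_i(X_t=j)\le At^{-\nu/2}.\tag{1.3}$$

We always assume that $H_1$ is the principal submatrix of $I-P$ on $\mathcal G$, with $P$ diffusive.

In the *Laplacian case*, $p_{ij}=1/\omega$ for the $2\nu$ nearest neighbors and $p_{ii}=1-2\nu/\omega$, where $\omega\ge2\nu$. Then (1.3) follows from Kolmogorov's inequality and the local limit theorem. The example in [1] has $\nu=2$ and $\omega=5$.

One may also take $p_{ij}=a_{ij}/\omega$ for nearest neighbors, with any symmetric coefficients $0<a_-\le a_{ij}\le a_+$ and $\omega>2\nu a_+$. Then $\mathbf P_i(X_t=j)\le Ct^{-\nu/2}e^{-c|i-j|^2/t}$ by [21]. This gives (1.3) by Chebyshev's inequality and the strong Markov property.

The symbols $\mathbb P$ and $\mathbb E$ refer to $g$. Positive constants $c,C$ depend only on $\nu$ and $A$, or on $\nu$ and $\omega$ in the Laplacian case.

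**Lemma 1.1.** Let $g$ be a finite-dimensional standard Gaussian vector and $h$ a fixed vector.

1. $|\mathbb E\phi(g+h)-\mathbb E\phi(g)|\le\|h\|_2/2$ for measurable $\phi$ with values in $[0,1]$.
2. $\mathbb P(g+h\in\mathcal S)\ge e^{-\|h\|_2^2}\,\mathbb P(g\in\mathcal S)^2$ for measurable $\mathcal S$.
3. $\mathbb P(g+h\in\mathcal S)\ge e^{-\|h\|_2^2/2}\,\mathbb P(g\in\mathcal S)$ if also $\mathcal S=-\mathcal S$.
4. (Royen [22]) $\mathbb P(g\in\bigcap_a\mathcal S_a)\ge\prod_a\mathbb P(g\in\mathcal S_a)$ for finitely many closed convex sets with $\mathcal S_a=-\mathcal S_a$.
5. (Dudley, see [23]) A finite centered Gaussian family satisfies $\mathbb E\max_{j,j'}|Z_j-Z_{j'}|\le C\int_0^\infty\sqrt{\log \mathcal N(u)}\,du$. Here $\mathcal N(u)$ is the covering number at radius $u$ for the metric $(\mathbb E(Z_j-Z_{j'})^2)^{1/2}$.

Parts 1–3 follow from the Gaussian density ratio by Pinsker's inequality, the Cauchy–Schwarz inequality and symmetrization, respectively.

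## 2 The equivalent form and the frozen set

Everything in this section is deterministic. For $i\notin\mathcal G$ put $b_i=\bar q_i=0$, and extend $g$ by independent standard Gaussians. For a load $f$ on $\mathbb Z^\nu$ define
$$T_fu=\Pi(Pu-f).$$
Let $x^k=\Pi(y^k)$, extended by zero. Then $x^{k+1}=T_qx^k$ everywhere, and $y^{k+1}=Px^k-q$ on $\mathcal G$.

The map $\Pi$ is monotone and satisfies
$$\Pi(u+v)\le\Pi(u)+v^+.\tag{2.1}$$
Moreover, if $z_i=(T_fz)_i$, then
$$z_i<b_i\ \Rightarrow\ ((I-P)z)_i\ge-f_i,\qquad z_i>0\ \Rightarrow\ ((I-P)z)_i\le-f_i.\tag{2.2}$$

**Lemma 2.1.** Let $\mathcal B$ be finite. If $u\le T_fu$ and $v\ge T_fv$ on $\mathcal B$, and $u\le v$ on $\partial\mathcal B$, then $u\le v$ on $\mathcal B$.

**Proof.** By (2.1), $\xi=(u-v)^+$ satisfies $\xi\le P\xi$ on $\mathcal B$. It vanishes on $\partial\mathcal B$, and by (1.3) the chain leaves $\mathcal B$ almost surely. Optional stopping gives $\xi=0$ on $\mathcal B$. □

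By Brouwer's theorem and Lemma 2.1, there is exactly one $z=z^{\mathcal B}(f)$ that vanishes outside $\mathcal B$ and satisfies $z=T_fz$ on $\mathcal B$. It depends only on $f|_{\mathcal B}$, and it is continuous and nonincreasing in $f$.

Write $x(f)=z^{\mathcal G}(f)$. Since $b=0$ outside $\mathcal G$, we have $x(f)=T_fx(f)$ on all of $\mathbb Z^\nu$. Lemma 2.1 therefore gives
$$z^{\mathcal B}(f)\le x(f).\tag{2.3}$$
With $x^*=x(q)$, the unique zero of $r$ is $y^*=Px^*-q$ on $\mathcal G$. Hence
$$y^{k+1}-y^*=P(x^k-x^*)\quad\text{on }\mathcal G.\tag{2.4}$$

Fix an integer $K\ge1$ and put $\eta=\beta/K$. Define the *frozen set* and its hitting time by
$$\mathcal F=\{i:\ x_i(q-\eta)=x_i(q+\eta)\},\qquad \tau=\min\{t\ge0:X_t\in\mathcal F\}.$$
Every node outside $\mathcal G$ is frozen.

**Lemma 2.2.** For all $y^0$, $i$ and $k\ge0$, we have $|x_i^{K+k}-x_i^*|\le\beta\,\mathbf P_i(\tau>k)$.

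**Proof.** Let $u=x(q-\eta)$. For a scalar $s\ge0$, (2.1) gives
$$T_q(u+s)=\Pi\big(Pu-(q-\eta)+s-\eta\big)\le u+(s-\eta)^+.$$
Since $x^0\le u+\beta$, induction yields $x^k\le u+(\beta-k\eta)^+$. In the same way, $x^k\ge x(q+\eta)-(\beta-k\eta)^+$.

So for $k\ge K$, both $x^k$ and $x^*$ lie between $x(q+\eta)$ and $x(q-\eta)$, and they agree on $\mathcal F$. At all nodes, $|x^{k+1}-x^*|\le P|x^k-x^*|$. The claim follows by induction from $|x^K-x^*|\le\beta$. □

The next lemma reverses (2.3) at the price of a shift by $\eta$. It is a random walk form of the nondegeneracy property of obstacle problems [20].

**Lemma 2.3.** If $\mathcal B(i,7\sqrt{AK})\subset\mathcal B$, then $x_i(f+\eta)\le z_i^{\mathcal B}(f)$ for every $f$.

**Proof.** Let $v=(x(f+\eta)-z^{\mathcal B}(f))^+$. Then $0\le v\le\beta$, and by (2.1),
$$v\le(Pv-\eta)^+\quad\text{on }\mathcal B.\tag{2.5}$$

Suppose that $v\le V$ on $\mathcal B(j,R)\subset\mathcal B$, where $R\ge1$ is an integer. Start the chain at $j$, and let $\tau'$ be the first time at which $v(X_t)=0$ or $|X_t-j|=R$. By (2.5), $v(X_t)-\eta t$ is a submartingale up to time $\tau'$. Thus
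$$v_j\le\mathbf E_j[v(X_{\tau'})-\eta\tau'].$$
The integrand is at most $V$. It is positive only if the chain reaches distance $R$ before time $V/\eta$. By (1.3), $v_j\le AV^2/(\eta R^2)$. In particular, $v_j\le V/4$ if $R^2\ge4AV/\eta$.

Let $s_0\ge 0$ be the least integer with $4^{s_0}\ge K$. For $s=0,\dots,s_0-1$ in turn, apply this estimate with
$$V=4^{-s}\beta,\qquad R=R_s=\lceil2^{1-s}\sqrt{AK}\,\rceil\le3\cdot2^{-s}\sqrt{AK}.$$
As $\sum R_s\le6\sqrt{AK}$, we obtain $v_j\le4^{-s_0}\beta\le\eta$ whenever $\mathcal B(j,6\sqrt{AK})\subset\mathcal B$. This covers all $j\in\mathcal B(i,1)$, so (2.5) gives $v_i=0$. □

## 3 The max-min iterative method

With a sufficiently large constant $C_0$, define the time scale
$$\Lambda=\begin{cases}C_0\,\kappa^{4/(4-\nu)},&\nu\le3,\\ e^{C_0\kappa},&\nu=4\text{ in the Laplacian case},\\ e^{C_0\kappa^2},&\text{otherwise.}\end{cases}$$

**Lemma 3.1.** There are integers $L\ge K\ge1$, a number $\mu\in(0,1]$ with $L\mu^{-7}\le\Lambda$, and random variables $\theta_j\in[0,1]$, $j\in\mathbb Z^\nu$, such that

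- (a) $\theta_j\le\mathbf P_j(\tau\le L)$;
- (b) $\theta_j$ depends only on the values of $g$ in $\mathcal B(j,\sqrt L)$;
- (c) $\mathbb E\theta_j\ge\mu$.

**Proof.** Fix $j$. In the first two cases we choose finite sets with $j\in\mathcal B_0\subset\mathcal B$ and write $z=z^{\mathcal B}$. The local upper and lower contact sets are
$$\mathcal U(f)=\{i\in\mathcal B_0:z_i(f)=b_i\},\qquad \mathcal L(f)=\{i\in\mathcal B_0:z_i(f)=0\}.$$

*Case 1: $\nu\le3$.* Take $\mathcal B_0=\mathcal B(j,\lceil4\sqrt{AK}\rceil)$, $\mathcal B=\mathcal B(j,12\sqrt{AK})$ and $L=\lceil144AK\rceil$, with $K$ chosen below. By (2.3) and Lemma 2.3,
$$z(q+\eta)\le x(q+\eta)\le x(q-\eta)\le z(q-2\eta)\quad\text{on }\mathcal B_0.$$
All four vectors lie between $0$ and $b$. Therefore
$$\mathcal U(q+\eta)\cup\mathcal L(q-2\eta)\subset\mathcal F.\tag{3.1}$$

We next show that the contact sets of two slightly different loads are always easy to hit. The vector $v=z(q-\eta)-z(q)$ takes values in $[0,\beta]$. By (2.2),
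$$(I-P)v\ge\eta\quad\text{on }\mathcal B_0\setminus\big(\mathcal U(q-\eta)\cup\mathcal L(q)\big).$$
By optional stopping, the exit time from this set has mean at most $\beta/\eta=K$. It therefore exceeds $4K$ with probability at most $1/4$. By (1.3), the chain started at $j$ leaves $\mathcal B_0$ by time $4K$ with probability at most $1/4$.

Let $\operatorname{hit}(\mathcal S)$ be the $\mathbf P_j$-probability of visiting $\mathcal S$ by time $4K$. We have shown that, for every $q$,
$$\operatorname{hit}(\mathcal U(q-\eta))+\operatorname{hit}(\mathcal L(q))\ge\tfrac12.\tag{3.2}$$

Now set
$$\theta_j=\tfrac12\big[\operatorname{hit}(\mathcal U(q+\eta))+\operatorname{hit}(\mathcal L(q-2\eta))\big].$$
Property (a) follows from (3.1), and (b) is clear. Each term of $\theta_j$ arises from the corresponding term of (3.2) by shifting the load on $\mathcal B$ by $\pm2\eta$. Lemma 1.1(1) gives
$$\mathbb E\theta_j\ge\frac14-\frac{\eta|\mathcal B|^{1/2}}{\sigma}\ge\frac14-C\kappa K^{\nu/4-1}.$$
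For $K=\lceil C'\kappa^{4/(4-\nu)}\rceil$ with $C'$ large, this is at least $\mu=1/8$.

*Case 2: $\nu=4$ in the Laplacian case.* We replace the constant shifts by logarithmic ones. Let $\ell=\lceil e^\kappa\rceil$, and take
$$\mathcal B_0=\{i:\|i-j\|_2<\ell^2\},\qquad \mathcal B=\mathcal B(j,\ell^3),\qquad K=L=|\mathcal B|.$$
Fix a $C^2$ function $\varphi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $a=1,2$ put $\chi^{(a)}_j=1$ and
$$\chi^{(a)}_i=\varphi\Big(\frac{\log\|i-j\|_2}{\log\ell}-a\Big)\quad(i\ne j),\qquad h^{(a)}=\beta(I-P)\chi^{(a)}.$$
The entry $h_i^{(a)}$ vanishes unless $2\le\|i-j\|_2\le\ell^3+1$. In that range, Taylor's formula gives $|h^{(a)}_i|\le C\beta\|i-j\|_2^{-2}/\log\ell$. Hence
$$\|h^{(a)}\|_2^2\le C\beta^2/\log\ell\le C\beta^2/\kappa,\qquad \eta^2|\mathcal B|=\beta^2/K\le\beta^2/\kappa.\tag{3.3}$$

For any $f$, the vector $v=z(f-h^{(2)})+\beta(1-\chi^{(2)})$ satisfies $T_fv\le v$ on $\mathcal B$ by (2.1), and it equals $\beta$ on $\partial\mathcal B$. Since $\chi^{(2)}=1$ on $\mathcal B_0$, Lemma 2.1 gives $x(f)\le z(f-h^{(2)})$ there. As in (3.1),
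$$\mathcal S:=\mathcal U(q+\eta)\cup\mathcal L(q-\eta-h^{(2)})\subset\mathcal F.$$

On the other hand, $\mathcal U(q-3h^{(1)})\cup\mathcal L(q)$ is never empty. If it were, then by (2.2) the vector
$$u=z(q-3h^{(1)})-z(q)-3\beta\chi^{(1)}$$
would satisfy $(I-P)u\ge0$ on $\mathcal B_0$ and $u\ge-\beta$ outside $\mathcal B_0$. This forces $u_j\ge-\beta$, whereas $u_j\le-2\beta$ by definition.

So one of these two sets is nonempty with probability at least $1/2$. By Lemma 1.1(2) and (3.3), $\mathbb P(\mathcal S\ne\emptyset)\ge\frac14e^{-C\kappa}$.

Let $\theta_j$ be the $\mathbf P_j$-probability of visiting $\mathcal S$ by time $L$. Then (a) and (b) hold. By the local limit theorem, any given node of $\mathcal B_0$ is occupied at time $2\ell^4$ or $2\ell^4+1$ with probability at least $c\ell^{-8}$. Thus (c) holds with $\mu=e^{-C\kappa}$, and also $L\le e^{C\kappa}$.

*Case 3: the remaining cases.* Take $K=L=1$, so that $\eta=\beta$. If $q_j\ge2\beta$, then $x_j(q-\eta)=0$. If $q_j\le-2\beta$, then $x_j(q+\eta)=b_j$. In both cases $j\in\mathcal F$. Let $\theta_j$ be the indicator of $|q_j|\ge2\beta$. Then $\mathbb E\theta_j\ge\mathbb P(g_j\ge2\kappa)\ge e^{-C\kappa^2}$. □

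From now on $K,L,\mu$ are those of Lemma 3.1.

**Lemma 3.2.** For $s\ge1$ let $t(s)=L+\lceil9L(2As/\mu^2)^{2/\nu}\rceil$. Call a node $i$ *$s$-bad* if $\mathbf P_i(\tau>t(s))>1-\mu/2$. Then each node is $s$-bad with probability at most $e^{-s}$.

**Proof.** Put $\gamma_j=\mathbf P_i(X_{t(s)-L}=j)$. These weights are deterministic. By the Markov property and (a),
$$\mathbf P_i(\tau\le t(s))\ge Y:=\sum_j\gamma_j\theta_j,\qquad \mathbb EY\ge\mu.$$
Split $\mathbb Z^\nu$ into its $J\le(9L)^{\nu/2}$ residue classes modulo $2\lfloor\sqrt L\rfloor+1$. By (b), the $\theta_j$ in one class are independent. As in [24], apply Hölder's inequality across the classes and Hoeffding's lemma within each. This gives
$$\mathbb Ee^{-\lambda(Y-\mathbb EY)}\le\exp\Big(\tfrac18\lambda^2J\sum_j\gamma_j^2\Big)\qquad(\lambda>0).$$
Hence $\mathbb P(Y<\mu/2)\le\exp(-\mu^2/(2J\sum\gamma_j^2))$. Finally, (1.3) gives $J\sum\gamma_j^2\le J\max\gamma_j\le\mu^2/(2s)$. □

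**Theorem 3.1.** Let $\varepsilon_i^k=\sup_{y^0}|y^k_i-y^*_i|$, where $y^k$ is generated by (1.2). For every $\mathcal G$, $b$ and $\bar q$, the following hold.

1. For all $i\in\mathcal G$ and $k\ge1$,
$$\mathbb E\,\varepsilon_i^k\le C\beta\exp\big(-c(k/\Lambda)^{\nu/(\nu+2)}\big).$$
2. Let $0<\delta<1$ and $\Gamma=\Lambda\log^{2/\nu}(3n/\delta)$. With probability at least $1-\delta$,
$$\max_{i\in\mathcal G}\varepsilon^k_i\le C\beta e^{-ck/\Gamma}\qquad\text{for all }k\ge1.$$

**Proof.** (1) Let $s\ge1$, $t=t(s/\mu)$ and $M=\lceil s/\mu\rceil$. The Markov property gives, for every node $j$,
$$\mathbf P_j(\tau>Mt)\le(1-\mu/2)^M+\sum_{a=0}^{M-1}\mathbf P_j\big(X_{at}\text{ is }(s/\mu)\text{-bad}\big).$$
The chain is independent of $g$. So by Lemma 3.2, the expectation of the right side is at most $e^{-s/2}+Me^{-s/\mu}\le3e^{-s/2}$. Moreover,
$$1+K+Mt\le CL\mu^{-1-6/\nu}s^{1+2/\nu}\le C_1\Lambda s^{(\nu+2)/\nu}.$$
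For $k\ge C_1\Lambda$, choose $s=(k/(C_1\Lambda))^{\nu/(\nu+2)}$. Lemma 2.2 and (2.4) give $\mathbb E\varepsilon_i^k\le3\beta e^{-s/2}$. For smaller $k$, use $\varepsilon_i^k\le\beta$.

(2) Let $s=\log(3n/\delta)$. Nodes outside $\mathcal G$ are frozen, so with probability at least $1-\delta$ no node is $s$-bad. Since $t(s)/\mu\le C\Gamma$, on this event
$$\mathbf P_j(\tau>k)\le(1-\mu/2)^{\lfloor k/t(s)\rfloor}\le2e^{-ck/\Gamma}\qquad\text{for all }j\text{ and }k\ge0.\tag{3.4}$$
Now apply Lemma 2.2 and (2.4), noting that $K\le\Gamma$. □

The three unknowns of (1.1) are componentwise 1-Lipschitz functions of $y$, so the same bounds hold for them.

## 4 The global error bound

The frozen set also controls the error at points that are not iterates.

**Theorem 4.1.** On the event (3.4), which has probability at least $1-\delta$,
$$\|y-y^*\|_\infty\le C\Lambda\log^{2/\nu}(3n/\delta)\,\|r(y)\|_\infty\qquad\text{for all }y\in\mathbb R^n.$$
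Moreover, $\mathbb E\,\alpha(q)\le C\Lambda\log^{2/\nu}(3n)$.

**Proof.** Let $x=\Pi(y)$ and $r=r(y)$, both extended by zero. On $\mathcal G$ we have $y=Px-(q-r)$. Hence $x=x(q-r)$ and $y-y^*=P(x-x^*)+r$.

If $\|r\|_\infty>\eta$, then $\|x-x^*\|_\infty\le\beta\le K\|r\|_\infty$.

If $\|r\|_\infty\le\eta$, then $x$ and $x^*$ both lie between $x(q+\eta)$ and $x(q-\eta)$, so they agree on $\mathcal F$. Also $|x-x^*|\le P|x-x^*|+\|r\|_\infty$. Optional stopping gives $|x_i-x_i^*|\le\|r\|_\infty\mathbf E_i\tau$.

Together, the two cases show that
$$\alpha(q)\le1+\max\{K,\ \max_i\mathbf E_i\tau\}.$$
Under (3.4) this is at most $C\Gamma$. Integrating this tail bound over $\delta$ gives the bound on the mean. □

Since $r(y^k)=y^k-y^{k+1}$, Theorem 4.1 applies directly to the stopping test used in [1]. The next theorem explains why Theorems 3.1(2) and 4.1 contain the same quantity.

**Theorem 4.2.** For every $q$, $y^0$ and $k\ge1$,
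$$\|y^k-y^*\|_\infty\le\frac{\alpha(q)}k\,\|y^0-y^*\|_\infty.$$
Conversely, if $k$ steps of (1.2) at least halve the error for every $y^0$, then $\alpha(q)\le2k$.

**Proof.** The map $\Phi(y)=y-r(y)$ of (1.2) is monotone, and $\Phi(y+s)\le\Phi(y)+s$ for scalars $s\ge0$.

Let $\epsilon=\|y^0-y^*\|_\infty/k$, and let $u=Px(q-\epsilon)-q+\epsilon$ on $\mathcal G$. Then $u\ge y^*$ and $\Phi(u)=u-\epsilon$. Thus $\|r(u)\|_\infty=\epsilon$, and so $u\le y^*+\alpha(q)\epsilon$.

From $y^0\le u+k\epsilon$, induction gives $y^a\le u+(k-a)\epsilon$ for $a\le k$. Hence $y^k\le y^*+\alpha(q)\epsilon$. The lower bound is symmetric.

For the converse, $\Phi$ is nonexpansive in the maximum norm. Therefore
$$\tfrac12\|y^0-y^*\|_\infty\le\|y^k-y^0\|_\infty\le k\|r(y^0)\|_\infty.\qquad\square$$

## 5 An example attaining the bounds

**Example 5.1.** Take the Laplacian case with $\mathcal G=\{1,\dots,N\}^\nu$, $b_i=\beta$ on $\mathcal G$, $\bar q=0$ and $y^0=0$. For $\nu=2$, this is [1, Example 5.5] with a random load.

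With a sufficiently small constant $c_0\in(0,1)$, put
$$\Lambda_0=\begin{cases}\kappa^{4/(4-\nu)},&\nu\le3,\\ e^{c_0\kappa},&\nu=4,\\ e^{c_0\kappa^2},&\nu\ge5,\end{cases}\qquad\quad \ell=\max\{1,\lfloor c_0\Lambda_0^{1/2}\rfloor\}.$$
Then $c\Lambda_0\le\ell^2\le\Lambda_0$. We shall find large cubes in which $x^*$ touches neither obstacle.

**Lemma 5.1.** Let $R\ge\ell$ be an integer, and let $H$ be the principal submatrix of $I-P$ on $\mathcal Q=\mathcal B(i,3R-1)$. Then, with $g$ restricted to $\mathcal Q$,
$$\mathbb P\big(\|H^{-1}g\|_\infty\le\kappa/8\big)\ge\exp\big(-C(R/\ell)^\nu\big).$$

**Proof.** Let $D=6R$ and identify $\mathcal Q$ with $\{1,\dots,D-1\}^\nu$. The orthonormal eigenvectors and the eigenvalues of $H$, indexed by $a\in\mathcal Q$, are
$$\psi^a_j=\Big(\frac2D\Big)^{\nu/2}\prod_{s=1}^\nu\sin\frac{\pi a_sj_s}D,\qquad \lambda_a=\frac4\omega\sum_{s=1}^\nu\sin^2\frac{\pi a_s}{2D}\ge c\,\frac{\|a\|_2^2}{D^2}.$$
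Let $\tilde H$ have the same eigenvectors, with eigenvalues $\max\{\lambda_a,\ell^{-2}\}$, and put $Z=\tilde H^{-1}g$.

Since $\|Hu\|_2\le\|\tilde Hu\|_2$ for all $u$, the density of $H^{-1}g$ is at least $\det H/\det\tilde H$ times that of $Z$. Comparing a sum of decreasing terms with an integral,
$$\log\frac{\det\tilde H}{\det H}\le\int_{\mathbb R_+^\nu}\Big(\log\frac{CD^2}{\ell^2\|u\|_2^2}\Big)^+du\le C(R/\ell)^\nu.$$
It therefore suffices to prove the estimate for $Z$.

Partition $\mathcal Q$ into at most $(7R/\ell)^\nu$ boxes with at most $\ell$ nodes on a side. By Lemma 1.1(4), it is enough to show for each box $\mathcal C$ that
$$\mathbb P\Big(\max_{j\in\mathcal C}|Z_j|\le\kappa/8\Big)\ge c.\tag{5.1}$$
The eigenvector expansion gives
$$\mathbb EZ_j^2\le C\int_{[0,1]^\nu}(\|u\|_2^2+\ell^{-2})^{-2}\,du.$$
If $\ell=1$, then $\mathcal C$ is one node and this variance is bounded, so (5.1) follows from $\kappa\ge1$. Now let $\ell\ge2$. The variance is then at most $C\ell^{4-\nu}$ for $\nu\le3$, $C\log\ell$ for $\nu=4$, and $C$ for $\nu\ge5$.

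For $\nu\ge4$, use the usual bound for the maximum of $\ell^\nu$ Gaussians. It shows that $\mathbb E\max_{\mathcal C}|Z_j|$ is at most $C\log\ell$ when $\nu=4$, and at most $C\sqrt{\log\ell}$ when $\nu\ge5$.

For $\nu\le3$, use $\min\{1,u\}^2\le u^{1/2}$ to get $|\psi^a_j-\psi^a_{j'}|^2\le CD^{-\nu}(\|a\|_2|j-j'|/D)^{1/2}$. Hence
$$\mathbb E(Z_j-Z_{j'})^2\le C|j-j'|^{1/2}\int_{\mathbb R^\nu}(\|u\|_2^2+\ell^{-2})^{-7/4}du\le C\ell^{4-\nu}\Big(\frac{|j-j'|}{\ell}\Big)^{1/2}.$$
So $\mathcal C$ has diameter at most $C\ell^{2-\nu/2}$ in the metric of Lemma 1.1(5). Its covering number at radius $u\ell^{2-\nu/2}$ is at most $Cu^{-4\nu}$ for $u\le1$. That lemma and the variance bound give $\mathbb E\max_{\mathcal C}|Z_j|\le C\ell^{2-\nu/2}$.

In every dimension, then, $\mathbb E\max_{\mathcal C}|Z_j|\le\kappa/16$ if $c_0$ is small enough. Markov's inequality gives (5.1). □

**Lemma 5.2.** Let $R\ge\ell$ be an integer with $\mathcal B(i,3R)\subset\mathcal G$. There is an event, determined by $g$ on $\mathcal B(i,3R)$ and of probability at least
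$$\exp\big(-C(R/\ell)^\nu-C\kappa^2R^{\nu-4}\big),\tag{5.2}$$
on which $|y_i^k-y_i^*|\ge\frac\beta4e^{-4k/R^2}$ for all $k\ge0$, and $\alpha(q)\ge cR^2$.

**Proof.** Fix a $C^2$ function $\Psi:\mathbb R^\nu\to[0,1]$ with
$$\Psi(u)=\tfrac12\ \text{ for }|u|\le1,\qquad \Psi(u)=0\ \text{ for }|u|=2,\qquad \Psi(u)=1\ \text{ for }|u|\ge3.$$
Put $v_j=\beta\Psi((j-i)/R)$. On $\mathcal Q=\mathcal B(i,3R-1)$ let $h=-(I-P)v$ and $\zeta=-H^{-1}(q-h)$, and extend $\zeta$ by zero.

Our event is $\|\zeta\|_\infty\le\beta/8$. Since $\|h\|_\infty\le C\beta/R^2$, we have $\|h/\sigma\|_2^2\le C\kappa^2R^{\nu-4}$. Lemmas 5.1 and 1.1(3) give (5.2).

Assume that the event occurs. The vector $u=v+\zeta$ satisfies $Pu-q=u$ on $\mathcal Q$, so $T_q(u\pm\beta/8)=\Pi(u\pm\beta/8)$ there. We apply Lemma 2.1 twice.

- We have $u+\beta/8\ge0$ on $\mathcal Q$ and $u=\beta$ on $\partial\mathcal Q$. Hence $x^*\le u+\beta/8$ on $\mathcal Q$.
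- We have $u-\beta/8\le\beta$ on $\mathcal Q$, and $u_j-\beta/8\le0$ when $|j-i|=2R$. Hence $x^*\ge u-\beta/8$ on $\mathcal B(i,2R-1)$.

Consequently $\beta/4\le x^*\le3\beta/4$ on $\mathcal B(i,R)$.

Since $x^0=0$, monotonicity gives $\xi^k:=x^*-x^k\ge0$ everywhere. On $\mathcal B(i,R)$ we have $x^*=Px^*-q$, and therefore
$$\xi^{k+1}=\min\{x^*,P\xi^k\}.$$
Let $\psi_j=\prod_s\cos\frac{\pi(j_s-i_s)}{2R+2}$ on $\mathcal B(i,R)$, and let $\psi=0$ elsewhere. On this cube $P\psi=\rho\psi$, where
$$\rho=1-\frac{4\nu}\omega\sin^2\frac\pi{4R+4}\ge e^{-4/R^2}.$$
By induction, $\xi^k\ge\frac\beta4\rho^k\psi$. Since $\psi_i=1$ and $|y_i^k-y_i^*|\ge\xi_i^k$, the first claim follows.

Finally, $\|y^1-y^*\|_\infty\le\beta$ by (2.4). Apply Theorem 4.2 to $R^2$ steps starting from $y^1$. This gives $\frac\beta4e^{-8}\le\alpha(q)\beta/R^2$. □

**Theorem 5.1.** In Example 5.1 there are $k_0$ and $N_0$, depending only on $\nu,\omega,\kappa$, such that the following hold.

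1. For every $k\ge k_0$,
$$\liminf_{N\to\infty}\frac1n\,\mathbb E\|y^k-y^*\|_1\ge c\beta\exp\big(-C(k/\Lambda_0)^{\nu/(\nu+2)}\big).$$
2. Let $N\ge N_0$ and $\Gamma_0=\Lambda_0\log^{2/\nu}n$. With probability at least $1-\exp(-n^{1/4})$,
$$\alpha(q)\ge c\,\Gamma_0\qquad\text{and}\qquad\|y^k-y^*\|_\infty\ge\tfrac\beta4e^{-Ck/\Gamma_0}\quad\text{for all }k\ge0.$$

For $\nu\le3$ one may take $k_0=1$ and $N_0=\max\{C,\Lambda_0\}$.

**Proof.** If $\nu\le3$ and $R\ge\ell$, then $\kappa^2R^{\nu-4}\le\kappa^2\ell^{\nu-4}\le C$. If $\nu\ge4$ and $R^4\ge\kappa^2\ell^\nu$, then $\kappa^2R^{\nu-4}\le(R/\ell)^\nu$. In either case (5.2) is at least $\exp(-C(R/\ell)^\nu)$. For $\nu\ge4$, we take $k_0$ and $N_0$ so large that the radii below satisfy $R^4\ge\kappa^2\ell^\nu$.

(1) Take $R=\lceil\ell(1+k/\ell^2)^{1/(\nu+2)}\rceil$. At every node with $\mathcal B(i,3R)\subset\mathcal G$, Lemma 5.2 gives
$$\mathbb E|y_i^k-y_i^*|\ge\tfrac\beta4\exp\big(-C(R/\ell)^\nu-4k/R^2\big)\ge c\beta\exp\big(-C(k/\ell^2)^{\nu/(\nu+2)}\big).$$
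The proportion of such nodes tends to one.

(2) Take $R=\lfloor c_1\ell\log^{1/\nu}n\rfloor$, with $c_1$ so small that $\exp(-C(R/\ell)^\nu)\ge n^{-1/8}$. If $N\ge\max\{C,\Lambda_0\}$, then $R\ge\ell$ and $\ell\le\sqrt N$. So $\mathcal G$ contains $\lfloor N/(6R+1)\rfloor^\nu\ge n^{3/8}$ disjoint cubes $\mathcal B(i,3R)$.

The events of Lemma 5.2 for these cubes are independent. All of them fail with probability at most $(1-n^{-1/8})^{n^{3/8}}\le\exp(-n^{1/4})$. Since $R^2\ge c\Gamma_0$, both claims follow. □

For $\nu\le3$ we have $\Lambda=C_0\Lambda_0$. Thus Theorems 3.1 and 4.1 are sharp in $k$, $\kappa$ and $n$, up to the constants $c$ and $C$. For $\nu\ge4$, the time scale is determined up to the constant in its exponent, and no bound polynomial in $\kappa$ is possible.

**Remark 5.1.** The perturbation and the second obstacle are both needed. If the solution is strictly between the obstacles, then $r$ has Jacobian $H_1$ near $y^*$, so $\alpha(q)\ge\|H_1^{-1}\|_\infty\ge cN^2$. Without noise, this occurs for $q=-H_1b/2$. Without the upper obstacle, that is, for the LCP, it occurs whenever $q<0$. That event has probability close to one if $\bar q$ is negative enough.

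**Remark 5.2.** The noise is measured on the algebraic system. For $\nu\le3$, our bounds improve on $N^2$ when $\sigma/\beta$ exceeds $N^{\nu/2-2}$ by a sufficient logarithmic factor. This includes the scaling of the tests in [1], where the load entries are comparable to $b$ on every mesh. The results do not assert mesh independence for a fixed smooth continuum load, whose entries are $O(N^{-2})$.

## 6 Conclusion

For bilateral obstacle problems with a fixed relative perturbation of the load, the max-min method is mesh independent in the mean error. In the maximum norm, its time per digit and its best global error constant grow at most like $\log^{2/\nu}n$, and this order is attained. The dependence on the noise level is polynomial up to dimension three and exponential from dimension four on. The proofs rely on the maximum principle, and they leave open matrices with positive off-diagonal entries and chains with $m>2$.
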